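# The Convex Hull of Least Trimmed Squares: Ideal Formulations of Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized least trimmed squares (LTS) with a fixed number of features is solved by a branch-and-bound tree of polynomial size, once a hyperplane arrangement is written into the formulation as optimality cuts. We ask what convexification alone can achieve. For every fixed number of features, every dataset and every positive ridge parameter, we describe the convex hull of the LTS formulation exactly by an explicit semidefinite program of size $n^{O(\log^2 n)}$, where $n$ is the sample size. Earlier exact descriptions have exponential size. The result extends to every convex quadratic problem with indicators whose matrix is diagonal minus a positive semidefinite matrix of fixed rank. We also show that quasi-polynomial size cannot be avoided when the correction variables are tied to the residuals: with three features, every exact semidefinite formulation can require size $n^{\Omega(\log n)}$.

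## 1. Introduction

A few gross errors can ruin a least squares fit. Least trimmed squares (Rousseeuw 1984) guards against them by choosing the fit and the observations to discard at the same time. Given $X\in\mathbb R^{n\times p}$ with rows $x_i^\top$, responses $y\in\mathbb R^n$ and residuals $r_i=y_i-x_i^\top\beta$, its penalized form is

$$\min_{\beta\in\mathbb R^p,\;z\in\{0,1\}^n}\ \frac12\sum_{i=1}^n(1-z_i)r_i^2+\frac\lambda2\|\beta\|^2+\mu\sum_{i=1}^n z_i. \tag{1}$$

The problem is NP-hard when $p$ is part of the input (Bernholt 2006). We take $p$ fixed and $\lambda>0$.

Mixed-integer optimization (MIO) formulations of (1) use corrections $w_i$ to absorb the residuals of outliers. They minimize the linear function $t/2+\mu\sum_i z_i$ over one of the sets

$$\begin{aligned}\mathcal S&=\{(\beta,w,z,t):\ z\in\{0,1\}^n,\ t\ge\|y-X\beta-w\|^2+\lambda\|\beta\|^2,\ w_i(1-z_i)=0\ \ \forall i\},\\ \mathcal S^{=}&=\{(\beta,w,z,t)\in\mathcal S:\ w_i=z_ir_i\ \ \forall i\}.\end{aligned}$$

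One line of work looks for tight convex relaxations of $\mathcal S$ (Gómez and Neto 2025). Meng, Gómez and Mazumder (2026) instead add to $\mathcal S^=$ the optimality conditions

$$z_i=0\Rightarrow|r_i|\le\sqrt{2\mu},\qquad z_i=1\Rightarrow|r_i|\ge\sqrt{2\mu}. \tag{2}$$

They prove that (2) limits the branch-and-bound tree to $O(n^{p+1})$ nodes, although it leaves the root bound unchanged. Their formulation is the strongest one that treats observations one at a time, so a better root bound must use interactions between observations.

This raises a basic question. How large must a convex formulation be to close the root gap completely? Polynomial solvability does not answer it. The perfect matching polytope needs exponential size in linear programming (Rothvoss 2017) and, according to a recent preprint, in semidefinite programming (OpenAI 2026).

### Contributions

A *semidefinite formulation* of a convex set is a system of linear matrix inequalities and linear equations whose feasible region projects onto the set. Its *size* is the total order of the matrices.

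**Theorem 1.** *Fix $p$. For all $X$, $y$ and $\lambda>0$, the sets $\operatorname{conv}\mathcal S$ and $\operatorname{conv}\mathcal S^=$ have explicit semidefinite formulations of size $n^{O(\log^2n)}$. The implied constant depends only on $p$.*

Thus a single convex relaxation attains the optimal value of (1) for every $\mu$, without branching, optimality cuts or big-M constants. Its size does not depend on $\lambda$, or on the conditioning or bit length of the data.

**Theorem 2.** *Let $p=3$, and let $X$ consist of $n/4$ copies of each row $(1,\pm1,\pm1)$. For every $y$ and every $\lambda>0$, every semidefinite formulation of $\operatorname{conv}\mathcal S^=$ has size $n^{\Omega(\log n)}$.*

The worst-case complexity of $\operatorname{conv}\mathcal S^=$ is therefore quasi-polynomial, and is determined up to one logarithm in the exponent. Theorem 2 does not apply to $\mathcal S$, whose hull might have polynomial size. Both results are structural, and we make no computational claims.

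### Outline

Section 2 reviews existing formulations and the tools we borrow. Section 3 presents the formulation, and Section 4 proves that it is exact. Section 5 proves the lower bound, with two lemmas deferred to the appendix.

## 2. Review of existing approaches

### 2.1. Convexification

Big-M formulations of (1) (Insolia et al. 2022) have weak relaxations, which Gómez and Neto (2025) strengthen with perspective terms. After $\beta$ is eliminated, $\mathcal S$ is the epigraph of a quadratic with indicators whose matrix is $I-X(X^\top X+\lambda I)^{-1}X^\top$.

Wei et al. (2024) describe the hull of any such set through a polytope with one vertex per support. Compact descriptions are known for functions of low rank (Han and Gómez 2024), and Choi et al. (2026) construct hulls from decision diagrams. The LTS matrix is dense and has full rank, and we know of no subexponential description of its hull for general fixed $p$.

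Moment relaxations (Lasserre 2001) are often tight in experiments on truncated least squares (Yang and Carlone 2023). The general guarantee for binary problems, however, needs an order linear in $n$.

### 2.2. Hyperplane arrangements

Conditions (2) tie $z$ to a cell of the arrangement $\{r_i=\pm\sqrt{2\mu}\}$. Xu et al. (2026) extend this idea to other problems with indicators. For generic $y$, a disjunction over the $O(n^p)$ cells (Ceria and Soares 1999) describes the hull of the points of $\mathcal S^=$ that satisfy (2), in size $O(n^{p+1})$. By Theorem 2, no polynomial bound survives when (2) is dropped.

### 2.3. Tools

Our upper bound reduces variance by conditioning and reweighting pseudo-distributions, as in Barak et al. (2011, 2017). It also uses short inclusion–exclusion formulas, in the spirit of Edelsbrunner (1995). Conditioning gives only approximations, and the main work is to obtain exactness over arbitrarily many scales.

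Our lower bound follows the scheme of Lee et al. (2015), which Kothari and Lin (2026) have strengthened for constraint satisfaction. We need a version for approximation in the maximum norm, and we prove one. Continuous variables are handled by the local expansion argument of Scheiderer (2018) and Fawzi (2021). The hard instance is related to ordered search (Buhrman and de Wolf 1999).

## 3. An ideal formulation

We may assume that $n$ is large in terms of $p$. The letter $C$ denotes constants depending only on $p$, and $K$ denotes quantities of the form $n^C$. Both may change from line to line.

Section 4.4 chooses two parameters $\vartheta=n^{-c_1}$ and $\epsilon=n^{-c_2}$, with $c_1,c_2$ depending only on $p$. Constants in $O(\cdot)$ may depend on these choices, but $C$ and $K$ do not.

### 3.1. Splitting by the Gram matrix of the inliers

Let $u=\mathbf 1-z$ and $A(u)=\lambda I+\sum_iu_ix_ix_i^\top$. For a given $u$, choose a basis $B$ of maximum volume among the inlier rows and the rows $\sqrt\lambda e_j$. Use coordinates in which $B$ is the standard basis. By Cramer's rule all these rows have entries in $[-1,1]$, so $I\preceq A(u)\preceq CnI$. Round the entries of $A(u)$ to multiples of $n^{-2}$ to obtain a matrix $M$. There are at most $K$ candidate pairs $(B,M)$, and we call them *cases*.

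Within a case, change coordinates so that $M=I$. Fix $u_i=1$ on $B$, and fix $u_i=0$ for all other rows with $\|x_i\|^2>2$. From now on $u$ denotes the vector of remaining variables. We keep only the cases in which

$$A(u)=A_0+\sum_iu_ix_ix_i^\top,\qquad A_0\succeq I/(Cn),\qquad \operatorname{tr}A_0\le p+1. \tag{3}$$

With $m=\lceil\log n\rceil$ and a constant $C_0$ specified in Lemma 1, define

$$\omega_i=\|x_i\|^2+\frac1n,\quad \omega(u)=\sum_i\omega_iu_i,\quad a=2p+8,\quad \Delta=\det A(u),\quad \Theta=\sum_{j,j'}\big(C_0(A(u)-I)_{jj'}\big)^{2m}.$$

In the case constructed from a binary vector, all entries of $A(u)-I$ are at most $1/n$ in absolute value. Hence that case is kept, the vector respects its fixings, and it satisfies $\omega\le a$ and $\Theta\le\epsilon$.

### 3.2. The formulation and its strength

For $\mathcal S$, write $w_i=z_i\xi_i$ with $\xi\in\mathbb R^n$ free. For $\mathcal S^=$, write $w_i=z_ir_i$. Let $D=O(\log^2n)$ be sufficiently large.

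The formulation has one linear functional $\mathbb L$ for each case. It acts on polynomials of degree at most $2D+2m$ in $u$, taken modulo $u_i^2=u_i$, and of degree at most two in $(\beta,\xi)$. We require

$$\mathbb L[g^2]\ge0,\qquad\mathbb L[(a-\omega)g^2]\ge0,\qquad\mathbb L[(\epsilon-\Theta)g^2]\ge0 \tag{4}$$

for all $g$ of degree at most $D$ in $u$ and affine in $(\beta,\xi)$. The projected point $(\bar\beta,\bar w,\bar z,\bar t)$ satisfies, in the original coordinates,

$$(1,\bar\beta,\bar w,\bar z)=\sum_{\text{cases}}\mathbb L\big[\Delta^2\,(1,\beta,w,z)\big],\qquad \bar t\ge\sum_{\text{cases}}\mathbb L\big[\Delta^2(\|y-X\beta-w\|^2+\lambda\|\beta\|^2)\big]. \tag{5}$$

Constraints (4) are linear matrix inequalities of total order $n^{O(\log^2n)}$.

Within a case, call $q(u,\beta)=q_0(\beta)+\sum_iu_iq_i(\beta)$ *admissible* if:

- $q_0$ is $\beta^\top A_0\beta$ plus an affine function;
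- each $q_i$ is $(x_i^\top\beta)^2$ plus an affine function of $x_i^\top\beta$;
- $q(u,\beta)\ge0$ for all binary $u$ and all $\beta$.

Expand $q$ around a point $\gamma$ as

$$q(u,\gamma+\zeta)=c(u)+2b(u)^\top\zeta+\zeta^\top A(u)\zeta, \tag{6}$$

and set

$$f=\Delta\cdot\min_\beta q(u,\beta)=c\,\Delta-b^\top\operatorname{adj}(A)\,b.$$

This polynomial in $u$ has degree at most $p+1$ and does not depend on $\gamma$.

**Proposition 1.** *For every admissible $q$ and every $\eta>0$, there are sums of squares $\sigma_0,\sigma_1,\sigma_2$ such that, on the binary cube,*
$$f+\eta=\sigma_0+(a-\omega)\sigma_1+(\epsilon-\Theta)\sigma_2 .$$
*Their degree is $O(\log^2n)$, uniformly in $q$ and $\eta$.*

*Proof of Theorem 1.* Evaluation at a feasible point, divided by $\Delta^2$, satisfies (4) in the case constructed from that point. So the projection contains the hull.

The hull is closed, because it is generated by finitely many epigraphs of strongly convex quadratics on affine subspaces. It is therefore described by its valid inequalities with coefficient one on $t$. Take such an inequality, let $\alpha_i$ be its coefficient on $w_i$, and replace $t$ by the loss.

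For $\mathcal S^=$, the resulting slack is an admissible $q$ in every case. For $\mathcal S$, it is $q+\sum_iz_i(\xi_i-r_i+\alpha_i/2)^2$ with $q$ admissible. Take $\gamma=0$ and $\phi=\Delta\beta+\operatorname{adj}(A)b$. Then

$$\Delta^2q=\Delta f+\phi^\top A\phi .$$

The last term is a sum of squares. So is $\Delta$, whose coefficients are nonnegative by the Cauchy–Binet formula. Proposition 1 and (4) give $\mathbb L[\Delta^2\cdot\text{slack}]\ge-\eta\,\mathbb L[\Delta]$ for all $\eta>0$. Summing over the cases shows that the projected point satisfies the inequality. ∎

**Corollary 1.** *Let $Q\succ0$ be a diagonal matrix minus a positive semidefinite matrix of fixed rank. Then $\operatorname{conv}\{(w,z,t):t\ge w^\top Qw,\ w_i(1-z_i)=0,\ z\in\{0,1\}^n\}$ has a semidefinite formulation of size $n^{O(\log^2n)}$.*

*Proof.* Rescale so that $Q=I-UU^\top$. Apply Theorem 1 with $y=0$, $\lambda=1$ and $X=U(I-U^\top U)^{-1/2}$, and project out $\beta$. ∎

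## 4. Proof of exactness

Fix a case and an admissible $q$. The proof of Proposition 1 has three parts. At each scale, the nearly optimal $u$ lie in polynomially many faces of the cube. On each such face, degree $O(\log^2n)$ suffices to pass to the next scale. Finally, interpolation between the faces lets us add the certificates for different scales instead of multiplying them, so the degree does not grow with the number of scales.

### 4.1. Certified inequalities

We identify polynomials that agree on the cube. For $j\in\{1,\dots,6\}$, write $g\le_jg'$ if

$$g'-g=\sigma_0+(ja-\omega)\sigma_1$$

with sums of squares $\sigma_0,\sigma_1$ of degree $O(\log^2n)$. We call $j$ the *level*. An inequality at one level holds at all lower levels. The notation $|g|\le_jg'$ means $\pm g\le_jg'$, entrywise for vectors and matrices.

We use the following standard rules.

- Certificates can be added and multiplied, and degrees add in products. In particular, $|g|\le_jg'$ and $|h|\le_jh'$ imply $|gh|\le_jg'h'$.
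- An affine function that is nonnegative on the cube is a sum of squares there.
- Nonnegative univariate polynomials and nonnegative binary forms are sums of squares.
- If $0\le_js\le_jL$ and the univariate polynomial $P$ is nonnegative on $[0,L]$, then $P(s)\ge_j0$ (Markov–Lukács).

For a face $Z$ of the cube, let $g^Z$ be $g$ with the fixed values of $Z$ substituted. Call $Z$ *light* if the coordinates it fixes to one have total weight $\sum\omega_i\le a$. For a light face, $g\ge_j0$ implies $g^Z\ge_{j-1}0$.

List the fixed coordinates of $Z$. Let $Z_i$ fix the first $i$ of them, and let $\nu_i$ be the literal indicating that the $i$-th differs from its fixed value. Then $N_Z=\sum_i\nu_i$ is the Hamming distance to $Z$, and

$$g-g^Z=\sum_i\nu_i\,(g^{Z_{i-1}}-g^{Z_i}). \tag{7}$$

Hence, for a light face and a number $H$,

$$|g|\le_jH\quad\Longrightarrow\quad|g-g^Z|\le_{j-1}2HN_Z. \tag{8}$$

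Errors will be measured by the polynomial $E=\epsilon+\Theta$.

**Lemma 1.** *For a suitable $C_0$:*

*(i) $|A|\le_6C$, $\ \Theta\le_6K$, $\ \operatorname{tr}A\le_6p+1+\Theta$ and $\Delta\ge_6\frac12-\Theta$.*

*(ii) Suppose $s$ is affine and $\sum_i\omega_i\nu_i\le_js\le_jL$, where the sum is over the fixed coordinates of $Z$ and $1\le L=O(\log n)$. Let $\chi=(1-s/L)^\ell$, with $\ell=O(L\log n)$ large enough. Then $\chi E^{Z_i}\le_jK(\chi\Theta+\epsilon)$ for all $i$. The same holds with all polynomials restricted to a face containing $Z$.*

*Proof.* The first two bounds follow from $|A|\le C+\omega$ on the cube. Every entry $\alpha$ of $A-I$ satisfies $|\alpha|\le_6(1+(C_0\alpha)^{2m})/C_0$. Both $\operatorname{tr}A-p$ and $\Delta-1$ are combinations of these entries with coefficients certifiably bounded by $C$. Taking $C_0$ large proves (i).

For (ii), we have $|A^{Z_i}-A|\le_js$. Hence $\Theta^{Z_i}\le_j4^m(\Theta+p^2(C_0s)^{2m})$. On $[0,L]$,
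$$p^2\chi\,(C_0s)^{2m}\le p^2(2C_0mL/\ell)^{2m}\le\epsilon. \qquad\blacksquare$$

### 4.2. Geometry of nearly optimal solutions

Let $F(\beta)=\min_uq(u,\beta)\ge0$. Call $\gamma$ a *$\rho$-center* if some $\bar u$ with entries in $[0,1]$ satisfies

$$q(\bar u,\gamma)\le\rho^2,\qquad\operatorname{tr}A(\bar u)\le p+2.$$

Then $\omega(\bar u)\le p+3$, and $\gamma$ is also a center for every larger radius.

Write $q_i(\gamma+\zeta)=c_i+2b_i^\top\zeta+(x_i^\top\zeta)^2$, and define $d_i\ge0$ by

$$|c_i|=d_i\|b_i\|+d_i^2\omega_i.$$

This is a proxy for the distance from $\gamma$ to the hyperplanes of observation $i$. Let $Z(\gamma,R)$ be the face that fixes $u_i=\mathbf 1\{c_i<0\}$ whenever $d_i>R$. Put

$$\bar d_i=\max\{d_i,\rho\},\qquad\pi_i=\frac{\|b_i\|}{\bar d_i}+\omega_i,\qquad v_i=\begin{cases}1-u_i&\text{if }d_i>\rho\text{ and }c_i<0,\\u_i&\text{otherwise.}\end{cases}$$

Then $\|x_i\|^2\le\pi_i$, $\|b_i\|\le\pi_i\bar d_i$ and $|c_i|\le\pi_i\bar d_i^2$. The last bound is an equality when $d_i>\rho$. Since $F(\gamma)\ge0$, we have on the cube

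$$\sum_{d_i>\rho}\pi_id_i^2v_i\le c(u). \tag{9}$$

The next lemma says that nonnegativity of $q$ limits the total weight of hyperplanes at each distance from a center.

**Lemma 2.** *Let $\gamma$ be a $\rho$-center with witness $\bar u$.*

*(i) The coordinates fixed to one in $Z(\gamma,\rho)$ have total weight at most $p+4$.*

*(ii) For every $\varrho\ge\rho$, $\ \sum_{\varrho/2<\bar d_i\le\varrho}\pi_iv_i\le C(1+\omega)$ on the cube.*

*(iii) $\sum_i\pi_i\bar d_i^2v_i(\bar u)\le C\rho^2$. At the point $u^0$ where all $v_i$ vanish, $c(u^0)\le C\rho^2$ and $\|b(u^0)\|\le C\rho$.*

*Proof.* (i) By (9), these coordinates satisfy $\sum\omega_i(1-\bar u_i)\le1$. Add $\omega(\bar u)\le p+3$.

(ii) Call $i$ *steep* if $d_i\le\varrho$ and $\|b_i\|\ge(4p+1)\varrho\omega_i$. Consider the $2p$ points $\gamma\pm2\sqrt p\,\varrho e_j$. For steep $i$, the value of $q_i$ is at least $2\varrho\|b_i\|$ at one of them and at most $-2\varrho\|b_i\|$ at another. At each of these points,

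$$\sum_i\big(\bar u_i\max\{q_i,0\}+(1-\bar u_i)\max\{-q_i,0\}\big)=q(\bar u,\cdot)-F\le C\varrho^2,$$

because $q(\bar u,\cdot)$ is a nonnegative quadratic with bounded Hessian. Summing over the points gives $\sum_{\text{steep}}\|b_i\|\le C\varrho$. The other indices in the shell have $\pi_i\le C\omega_i$. Finally, $\sum_i\omega_iv_i\le\omega+p+4$ by (i).

(iii) The first claim follows from (9) and from (ii) with $\varrho=\rho$, evaluated at $\bar u$. It gives $|c(u^0)-c(\bar u)|\le C\rho^2$. Nonnegativity of $q(u^0,\cdot)$ gives $\|b(u^0)\|^2\le c(u^0)\operatorname{tr}A(u^0)\le C\rho^2$. ∎

In particular, for an $R$-center $\gamma$ and $Z=Z(\gamma,R)$,

$$|c^Z|\le_6CR^2,\qquad|b^Z|\le_6CR,\qquad|f^Z|\le_6CR^2. \tag{10}$$

**Lemma 3.** *Let $\gamma$ be a $\rho$-center, $R=n\rho$ and $Z=Z(\gamma,R)$. Put $s=\sum_{d_i>\rho}\pi_iv_i$ and $W=\sum_{d_i>R}\pi_id_i^2v_i$. Then*
$$f-f^Z\ge_6W\big(\Delta-C(s+1/n)\big).$$

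*Proof.* Let $J=\operatorname{adj}A$ and $g=b-b^Z$. Since $c=c^Z+W$,

$$f-f^Z=W\Delta+c^Z(\Delta-\Delta^Z)-(b^Z)^\top(J-J^Z)b^Z-2g^\top Jb^Z-g^\top Jg.$$

We have $|A-A^Z|\le_6W/R^2$. So $\Delta-\Delta^Z$ and $J-J^Z$ are certifiably bounded by $CW/R^2$. Lemma 2, summed over dyadic shells for the last bound, gives

$$|c^Z|\le_6C\rho^2+R^2s,\qquad|b^Z|\le_6C\rho+Rs,\qquad|b^Z|\le_6CR.$$

Also $|g|\le_6\sum_{d_i>R}\pi_id_iv_i\le_6W/R$. The square of the middle sum is $\le_6Ws$, because $2d_id_j\le d_i^2+d_j^2$. Hence each of the last four terms is certifiably bounded by $CW(s+1/n)$. ∎

**Lemma 4.** *For each $R>0$ there is a family $\mathcal Y(R)$ of at most $K$ light faces with the following properties.*

*(i) For every $R$-center $\gamma$, the face $Z(\gamma,R)$ lies in a member of the family.*

*(ii) Every member $Y$ satisfies $Z(\gamma_Y,R)\subseteq Y\subseteq Z(\gamma_Y,KR)$ for some $R$-center $\gamma_Y$.*

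*(iii) For each member $Y$ there is a polynomial $P_Y$ of degree at most $C$, with $|P_Y|\le_6K$, that equals one on $Y$ and zero on the other members.*

*Proof.* If there are no $R$-centers, take the empty family. Otherwise let $\mathcal I$ be the set of indices with $d_i>R$ at every $R$-center. Group the centers by the signs of $(q_i(\gamma))_{i\in\mathcal I}$. There are $O(n^p)$ groups. For each group, let $Y$ be the smallest face containing all its faces $Z(\gamma,R)$. This gives (i), and $Y$ is light by Lemma 2(i).

If $i\notin\mathcal I$, then $\|b_i\|\le CR$ and $|c_i|\le CR^2$ at some center, by the proof of Lemma 2(ii). The quantity $\|\nabla q_i\|^2/4-\|x_i\|^2q_i$ is constant in $\beta$. It follows that $\min\{q_i,0\}$ is $CR$-Lipschitz.

Let $\bar u_i$, $i\in\mathcal I$, be the values fixed by a group. The function

$$q_0+\sum_{i\in\mathcal I}\bar u_iq_i+\sum_{i\notin\mathcal I}\min\{q_i,0\}$$

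is nonnegative everywhere, and is at most $R^2$ at the centers of the group. By (3), it is a $1/(Cn)$-strongly convex function plus a $CnR$-Lipschitz function. Evaluating it at a midpoint shows that any two centers of the group are within distance $\varrho=Cn^2R$.

If $d_i>3\varrho$ at one of these centers, then at any other, $c_i$ has the same sign and $d_i>\varrho$. This proves (ii).

For (iii), regard the $q_i$, $i\in\mathcal I$, as affine functions of the $p(p+3)/2$ nonconstant monomials of degree at most two in $\beta$. Choose one center per group as a test point. Perturb the functions into general position without changing their signs at the test points. Intersect the cell of the test point of $Y$ with a large generic simplex containing all test points. The result is a simple polytope with at most $K$ faces.

The Brianchon–Gram identity (see Beck and Robins 2015) states that the indicator of a polytope is $\sum_G(-1)^{\dim G}\mathbf 1_{\mathcal T_G}$. Here $G$ runs over its nonempty faces, and $\mathcal T_G$ is the intersection of the facet half-spaces whose boundaries contain $G$. In our case each term is a product of at most $C$ half-space indicators. Replace the indicator of $q_i<0$ by $u_i$, that of $q_i>0$ by $1-u_i$, and those of the simplex by one. The resulting polynomial is $P_Y$. ∎

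### 4.3. Removing additive errors

Fix a family from Lemma 4. Let $\chi_Y$ be the polynomial of Lemma 1(ii) for the face $Y$, with $s=\sum_i\omega_i\nu_i$ and $L=7a$. Define

$$T_Y=P_Y^2\chi_Y,\qquad e=1-\sum_YT_Y,\qquad h=e^2+\sum_YP_Y^2N_Y.$$

On the faces of the family, $T_Y$ is the indicator of $Y$, and $e$ and $h$ vanish. The polynomial $h$ is a sum of squares, and $h\le_6K$. Moreover,

$$T_YE^{Y_i}\le_6KP_Y^2E,\qquad|e|\le_5Kh. \tag{11}$$

The first bound is Lemma 1(ii). The second follows from $e=e^2+\sum_YT_Ye$ and from $|e|\le_5KN_Y$, which is (8).

The next lemma replaces an additive error by one that vanishes on the family.

**Lemma 5.** *Suppose $g$ vanishes on every face of the family and $-E\le_3g\le_31$. Then, with $\eta=\sqrt\epsilon$,*
$$g\ge_1-K(\eta+E/\eta)\,h.$$

*Proof.* Write $G=g+E$ as a sum of terms $\sigma\phi^2$ with $\sigma\in\{1,\,3a-\omega\}$. For one term, put $\bar\phi=\sum_YT_Y\phi^Y$. The inequalities

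$$\phi^2\ge2\bar\phi\phi-\bar\phi^2,\qquad\bar\phi^2\le(1-e)\sum_YT_Y(\phi^Y)^2$$

are certified by $(\phi-\bar\phi)^2$ and by $\frac12\sum T_YT_{Y'}(\phi^Y-\phi^{Y'})^2$. Expand $\phi-\phi^Y$ by (7) and bound products by squares. This gives

$$\phi^2\ge_1(1+e)\sum_YT_Y(\phi^Y)^2-\sum_YT_Y\sum_i\nu_i\Big(\tfrac2\eta(\phi^Y)^2+\eta(\phi^{Y_{i-1}})^2+\eta(\phi^{Y_i})^2\Big).$$

Multiply by $\sigma$, and use $\sigma\le_13\sigma^{Y_i}$ and $|\sigma-\sigma^Y|\le_1N_Y\sigma^Y$. Then sum over the terms of $G$. Since $G^Y=E^Y$ and $G^{Y_i}\le_1K$,

$$G\ge_1(1+e)\sum_YT_YE^Y-K\sum_YT_YN_Y(E^Y/\eta+\eta).$$

Subtract the identity $E=(1+e)\sum_YT_YE+e^2E$. By (7) and (11), both $|T_Y(E^Y-E)|$ and $T_YN_YE^Y$ are $\le_1KP_Y^2N_YE$. The claim follows. ∎

### 4.4. Passing from one scale to the next

Choose $R_0$ so large that $0$ is an $R_0$-center and $Z(0,R_0)$ is the whole cube. Let $\mathcal Y_0$ consist of the cube alone, with $P_Y=1$. Set

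$$R_k=\vartheta^kR_0,\qquad\mathcal Y_k=\mathcal Y(R_k)\ \ (k\ge1),\qquad\delta_k=R_k^2/n^5,\qquad\Lambda_k=K_1R_k^2,\qquad f_k=f+\Lambda_kE.$$

Here $K_1=n^2K^2$, with $K$ from Lemma 4(ii). Write $h_k$ for the polynomial $h$ of $\mathcal Y_k$.

First choose $\vartheta$ so that $K\vartheta\le n^{-6}$ for each of the finitely many quantities $K$ in the proof. Then choose $\epsilon$ so that $3K\sqrt\epsilon\,\Lambda_k\le\delta_{k+4}$, a condition that does not depend on $k$. By Lemma 4, every face of $\mathcal Y_{k+1}$ lies in a face of $\mathcal Y_k$.

A *piece* for $Y\in\mathcal Y_k$ is either the constant $\delta_{k+1}$ or a polynomial

$$f_{k+1}^Z+\delta_{k+1}N_Z,\qquad\text{where }Z=Y\cap Z(\gamma,R_{k+1})\ne\emptyset\text{ and }\gamma\text{ is an }R_{k+1}\text{-center}.$$

Such a face $Z$ is light by Lemma 2(i). Every piece $G$ satisfies $|G|\le_5KR_{k+1}^2$ by (10).

**Lemma 6.** *For every $Y\in\mathcal Y_k$ there are pieces $G_j$ and polynomials $\theta_j\ge_50$ with $\sum_j\theta_j=1$, such that $\psi_Y=\sum_j\theta_jG_j$ satisfies $(f_k-\psi_Y)^Y\ge_50$.*

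*Proof.* Throughout, polynomials are restricted to $Y$. Write $R=R_{k+1}$, $\delta=\delta_{k+1}$ and $\Lambda=\Lambda_k$.

Fix a degree bound $O(\log^2n)$ for the certificates of the $\theta_j$, and a larger even one for the conclusion. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$ that is nonnegative on level-5 certificates within the larger bound. The candidates $\psi_Y$ form a convex set, and $1$ is interior to the cone of certificates. By separation, it suffices to find for each pseudo-expectation a candidate with $\tilde{\mathbb E}(f_k-\psi_Y)>0$.

We build the $\theta_j$ as products along the paths of a tree. Splitting a node by certified nonnegative polynomials $\theta$ that sum to one gives children with probabilities $\tilde{\mathbb E}\theta$ and functionals $g\mapsto\tilde{\mathbb E}[\theta g]/\tilde{\mathbb E}\theta$. Children of probability zero contribute nothing and receive the constant piece.

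At a node, let $\bar u=\tilde{\mathbb E}u$, let $\gamma$ minimize $q(\bar u,\cdot)$, and let $V\ge0$ be the minimum. In expansion (6) at $\gamma$ we have $\tilde{\mathbb E}c=V$ and $\tilde{\mathbb E}b=0$. By (10) at $\gamma_Y$ and by (3), $\|\gamma-\gamma_Y\|^2\le C\Lambda/n$. Using (10) again gives

$$0\le_5c\le_5\Lambda/2,\qquad|f|\le_5\Lambda/2. \tag{12}$$

**Case 1: $\tilde{\mathbb E}(f+\Lambda\Theta)\ge\delta$.** Stop and assign the piece $G=\delta$. Then $\tilde{\mathbb E}(f_k-G)\ge\Lambda\epsilon$.

Otherwise (12) gives $\tilde{\mathbb E}\Theta\le1$. By Lemma 1(i), $\gamma$ is then a $\rho$-center whenever $\rho^2\ge V$. We will only use radii $\rho\ge R/n^2$.

Suppose $d_i>\rho$ and $v_i$ is not identically zero on $Y$. Evaluate (9) and (12) at a point of $Y$ with $v_i=1$ and at most one free coordinate equal to one. This gives $d_i^2\le n\Lambda$. So only $O(\log n)$ dyadic shells contribute in Lemma 2(ii), and

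$$\sum_i\pi_iv_i\le_5L\qquad\text{for a common bound }L=O(\log n).$$

**Case 2: Case 1 fails and $V>R^2/n^4$.** Take $\rho=\sqrt V$. Lemma 1(i) and (12) give

$$V/4\ge\delta>\tilde{\mathbb E}(f+\Lambda\Theta)\ge V/2-C\,\tilde{\mathbb E}\|b\|^2.$$

Put $S=\sum_i\pi_i\|\tilde{\mathbb E}[v_ib]\|^2/\tilde{\mathbb E}v_i$, omitting terms with $\tilde{\mathbb E}v_i=0$. Since $b=b(u^0)+\sum_i\pm v_ib_i$ and $\tilde{\mathbb E}b=0$, Cauchy–Schwarz and Lemma 2(iii) give

$$V/C\le\tilde{\mathbb E}\|b\|^2\le\sum_i\pi_i\bar d_i\,\|\tilde{\mathbb E}[v_ib]\|\le\sqrt{CVS}.$$

Hence $S\ge V/C$. Split the node by the polynomials $\pi_iv_i/L$ and $1-\sum_i\pi_iv_i/L$. A child with functional $\tilde{\mathbb E}'$ has minimum $V'\le\tilde{\mathbb E}'c-\|\tilde{\mathbb E}'b\|^2/C$. So the average of $V'$ is at most

$$V-\frac S{CL}\le\Big(1-\frac1{CL}\Big)V.$$

**Case 3: Case 1 fails and $V\le R^2/n^4$.** Take $\rho=R/n$, with $s$ and $W$ as in Lemma 3. By (9), $\tilde{\mathbb E}s\le n^{-2}$. Since $\pi_i\ge1/n$, no literal in $s$ is identically one on $Y$. Thus $Z=Y\cap Z(\gamma,R)$ is nonempty.

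Split by $\chi=(1-s/L)^\ell$ and $1-\chi$, and assign the piece $G$ of $Z$ to the first child. The second child has probability at most $\ell\,\tilde{\mathbb E}s/L\le1/n$.

On $Y$ we have $\delta N_Z\le_5W/n^4$ and $W\le_5\Lambda/2$. Lemmas 1 and 3 therefore give

$$f-f^Z-\delta N_Z\ge_5W(\tfrac14-Cs)-\tfrac12\Lambda\Theta.$$

Choose $\ell=O(\log^2n)$ so that Lemma 1(ii) applies and $\chi(\frac14-Cs)\ge-\epsilon/n$ on $[0,L]$. That lemma and the choice of $\vartheta$ give $\Lambda_{k+1}\chi E^Z\le_5\Lambda(\chi\Theta+\epsilon)/n$. Combining these bounds,

$$\chi\,(f_k-G)\ge_5\Lambda\epsilon\,(\chi-2/n).$$

So $f_k-G$ has value at least $\Lambda\epsilon/2$ at the first child.

**Depth of the tree.** We start with $V\le\Lambda$. By Markov's inequality, after $O(L\log n)$ steps of Case 2 the nodes still in that case have total probability at most $1/n$. One round, consisting of these steps and Case 3, thus leaves probability at most $2/n$ unassigned.

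Repeat the round on the unassigned nodes. After $O(1)$ rounds their probability is at most $\epsilon/8$. Give them the constant piece, for which $f_k-\delta\ge_5-\Lambda$. The products along paths have degree $O(\log^2n)$, and

$$\tilde{\mathbb E}(f_k-\psi_Y)\ge(1-\epsilon/8)\Lambda\epsilon/2-\Lambda\epsilon/8>0. \qquad\blacksquare$$

### 4.5. Proof of Proposition 1

For $k\ge0$ define

$$\Psi_k=\sum_{Y\in\mathcal Y_k}T_Y\psi_Y+2\delta_{k+1}h_k.$$

It has degree $O(\log^2n)$, uniformly in $k$, and it satisfies

$$|\Psi_k|\le_5KR_{k+1}^2,\qquad(f_k-\Psi_k)^Y\ge_50\quad\text{for all }Y\in\mathcal Y_k. \tag{13}$$

**Step 1: the sequence decreases.** Let $G$ be a piece at scale $k$ with face $Z$. By Lemma 4(i), $Z$ lies in a member of $\mathcal Y_{k+1}$. So (13) and (8) give

$$G\ge_4\Psi_{k+1}^Z+\delta_{k+1}N_Z\ge_4\Psi_{k+1}+\tfrac12\delta_{k+1}N_Z. \tag{14}$$

The constant piece also dominates $\Psi_{k+1}$. Hence $\sum_YT_Y\psi_Y\ge_4(1-e)\Psi_{k+1}$. By (11) and (13), $|e\Psi_{k+1}|\le_4\delta_{k+1}h_k$. Therefore

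$$\Psi_k-\Psi_{k+1}\ge_4\delta_{k+1}h_k. \tag{15}$$

**Step 2: $\Psi_k$ is close to $f$ on fine faces.** We claim that

$$0\le_3(\Psi_k-f)^{Y'}\le_3\Lambda_kE^{Y'}\qquad\text{for all }Y'\in\mathcal Y_{k+2}. \tag{16}$$

The upper bound is (13) restricted to $Y'$. On $Y'$, the polynomial $\Psi_k$ equals one $\psi_Y$. So for the lower bound it suffices to show $G^{Y'}\ge_3f^{Y'}$ for every piece $G$. By (10), $|f^{Y'}|\le_5KR_{k+2}^2$, which is at most $\delta_{k+1}/4$. There are three possibilities.

- If $G$ is constant, the claim is immediate.
- If the face $Z$ of $G$ meets $Y'$, the two substitutions commute. Apply (8) to $f^{Y'}$, restrict to $Y'$, and use that $E$ is a sum of squares.
- If $Z$ is disjoint from $Y'$, then $N_Z^{Y'}\ge1$. The claim follows from (14) and (13).

**Step 3: correction.** Put

$$\Gamma_k=\sum_{Y'\in\mathcal Y_{k+2}}T_{Y'}(\Psi_k-f)^{Y'},\qquad\Phi_k=\Psi_k-\Gamma_k.$$

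Then $\Phi_k=f$ on all faces of $\mathcal Y_{k+2}$. By (16) and (11), $0\le_3\Gamma_k\le_3K\Lambda_kE$.

Set $\Phi_{-1}=f$ and $h_{-1}=0$. For $k\ge-1$, the polynomial

$$g_k=\Phi_k-\Phi_{k+1}-\delta_{k+1}h_k$$

vanishes on all faces of $\mathcal Y_{k+3}$. It satisfies $-K\Lambda_kE\le_3g_k\le_3K\Lambda_k$. The lower bound follows from (15) when $k\ge0$, and from (13) on the whole cube when $k=-1$.

**Step 4: summation.** Write $\ge_*$ for an inequality certified in the form required by Proposition 1. Apply Lemma 5 to $g_k/(K\Lambda_k)$, and substitute $E=2\epsilon-(\epsilon-\Theta)$. By the choice of $\epsilon$,

$$\Phi_k-\Phi_{k+1}\ge_*\delta_{k+1}h_k-3K\sqrt\epsilon\,\Lambda_kh_{k+3}\ge_*\delta_{k+1}h_k-\delta_{k+4}h_{k+3}.$$

Add these inequalities for $k=-1,\dots,k_0$. Addition does not increase the degree, and both sides telescope:

$$f\ge_*\Phi_{k_0+1}-\sum_{k=k_0+1}^{k_0+3}\delta_{k+1}h_k\ge_*-K\Lambda_{k_0}.$$

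Since $\Lambda_{k_0}\to0$, the proposition follows. ∎

## 5. A quasi-polynomial lower bound

Notation is reset in this section and in the appendix. Up to sign, the four rows in Theorem 2 are

$$v_1=(1,1,1),\quad v_2=(1,-1,-1),\quad v_3=(-1,1,-1),\quad v_4=(-1,-1,1).$$

Let $m$ be a power of two. For a binary vector $s=(s_{ai})$ with $a\in\{1,\dots,4\}$ and $0\le i<m$, put $k_a=\sum_is_{ai}$ and $\sigma=\sum_ak_a-2m$. Define

$$f_0(s)=4\sum_a\Big(\sum_i(2i+1)s_{ai}-k_a^2\Big)+\sigma(\sigma-1).$$

Then $0\le f_0\le25m^2$. With $b(s)=\sum_ak_av_a$ we have $\|b\|^2=4\sum_ak_a^2-(\sum_ak_a)^2$. So $f_0=c-\|b\|^2$ for an affine function $c$.

**Lemma 7.** *There are $\delta_0,c_0>0$ such that, for large $m$, no sum of squares of polynomials of degree at most $c_0\log m$ is within $\delta_0$ of $f_0$ on the whole cube.*

For $z\in\{0,1\}^{M\times N}$ and $S\in[N]^M$, write $z_S=(z_{j,S_j})_{j\le M}$.

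**Lemma 8.** *Let $\varphi:\{0,1\}^M\to[0,1]$ and $0<\delta<1/2$. Suppose no sum of squares of polynomials of degree at most $d$ is within $\delta$ of $\varphi$ everywhere. Let $N\ge(M/\delta)^C$ for a sufficiently large absolute constant $C$. If vectors $V(z)\in\mathbb R^k$ and matrices $B_S\succeq0$ satisfy*
$$|V(z)^\top B_SV(z)-\varphi(z_S)|\le\delta/4\qquad\text{for all }S,z,$$
*then $k\ge N^{d/4-1}$.*

*Proof of Theorem 2.* Take $N=\lfloor n^{1/4}\rfloor$, and take $m$ of order $n^{\alpha}$ for a sufficiently small constant $\alpha>0$. For each of the $M=4m$ pairs $(a,i)$, reserve $N$ observations with row $\pm v_a$. Fix $z_j=0$ for all other observations. This selects a face of the hull and does not increase the size $r$ of a formulation.

Since $X^\top X=nI$, the quadratic part of the loss on this face has matrix $(n+\lambda)\bar A(z)$, where $\bar A(z)=I+O(n^{-1/2})$. Define

$$q_S(z,\zeta)=c(z_S)+2b(z_S)^\top\zeta+\zeta^\top\bar A(z)\zeta+n^{-1/4}.$$

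Because $\|b\|=O(m)$, we have

$$q_S\ge0,\qquad q_S(z,-b(z_S))=f_0(z_S)+O(n^{-1/4}). \tag{17}$$

On $\mathcal S^=$ we have $z_jx_j^\top\beta=y_jz_j-w_j$. Hence, for every $\beta^0$ and $\tau>0$, the function $q_S(z,(\beta-\beta^0)/\tau)$ is the slack of a valid linear inequality at the points where $t$ equals the loss.

Lift these points to the formulation semialgebraically in $\beta$. Let $U$ be the span of $1$ and the entries of the square root of the lifted positive semidefinite matrix, as functions of $(z,\beta)$. Then $\dim U\le r^2+1$. By semidefinite duality on the minimal face, every valid slack is a sum of squares of elements of $U$ (Gouveia et al. 2013). Semialgebraic functions are analytic on a dense open set, so we may choose $\beta^0$ near which all elements of $U$ are analytic for all $z$.

Filter the germs at $\beta^0$ by their order of vanishing, minimized over $z$. Choose a basis $\phi_j$ adapted to this filtration, with orders $o_j$. As $\tau\to0$, the functions $\tau^{-o_j}\phi_j(z,\beta^0+\tau\zeta)$ converge to linearly independent functions $\bar\phi_j(z,\zeta)$ that are polynomial in $\zeta$.

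For each small $\tau$, the function $q_S$ has a positive semidefinite Gram matrix in the rescaled basis. These matrices stay bounded, because the limit functions are linearly independent on a finite set of points. Passing to a subsequence, $q_S$ is a sum of squares in the span of the $\bar\phi_j$. Since $q_S$ is quadratic in $\zeta$, each squared function is affine in $\zeta$.

Now substitute $\zeta=-b(z_S)$, which is linear in $z$. By (17), every $f_0(z_S)$ is within $O(n^{-1/4})$ of a sum of squares from one common space of dimension at most $4(n+1)(r^2+1)$. Apply Lemmas 7 and 8 to $\varphi=f_0/(25m^2)$, with $\delta=\delta_0/(25m^2)$. They give $r\ge N^{\Omega(\log m)}=n^{\Omega(\log n)}$. ∎

## Appendix. Deferred proofs

### A.1. Proof of Lemma 7

Let $m=2^h$. Suppose $g$ is a vector-valued polynomial of degree $d\le c_0\log m$ with $|\,\|g\|^2-f_0|\le\delta_0$ on the cube.

For $k\in\{0,\dots,m\}^4$, let $G(k)$ be the value of $g$ at the point $s_{ai}=\mathbf 1\{i<k_a\}$. There $f_0=\sigma(\sigma-1)$. Write $\nabla_{abc}G$ for the mixed forward difference in three distinct directions. We claim that, on each layer of constant $\sigma$ in $\{0,\dots,m-1\}^4$,

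$$\sum_k\|\nabla_{abc}G(k)\|^2\le C^{d+1}\binom{4h+4+d}{d}^2m^2. \tag{18}$$

Express $g$ as a multilinear polynomial in $\pm1$ variables, with coefficients $\hat g(T)$. It is bounded by $Cm$ on the solid cube. It is therefore bounded by $C^{d+1}m$ on the complex unit polydisc. To see this, apply the Chebyshev growth bound in each variable to $(\tau_1,\tau_2)\mapsto g(\tau_1\operatorname{Re}\zeta+\tau_2\operatorname{Im}\zeta)$, which is bounded on $[-\frac12,\frac12]^2$.

Given $k$, divide the indices of class $a$ into blocks. Block $(a,0)$ is $\{k_a\}$. For $1\le l\le h$, block $(a,l)$ contains the indices whose binary expansion first differs from that of $k_a$ at digit $l$, starting from the most significant digit. The point defining $G(k)$ is constant on each block.

Take the directions to be $1,2,3$. Then $\nabla_{123}G(k)=8\sum_\pi\pm g_\pi(k)$, where $g_\pi(k)$ is the sum of $\hat g(T)$ over the sets $T$ with $\pi_{al}$ elements in each block $(a,l)$. The profiles $\pi$ satisfy $\pi_{10}=\pi_{20}=\pi_{30}=1$, and there are at most $\binom{4h+4+d}{d}$ of them.

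Fix $\pi$. Fix also digit $l$ of $k_a$ whenever $l\ge1$ and $\pi_{al}>0$, which can be done in at most $2^d$ ways. As $k$ varies subject to these digits, the blocks with $\pi_{al}>0$ are pairwise equal or disjoint. Indeed, an index in block $(a,l)$ first violates the prescribed digits at $l$, an index in block $(a,0)$ violates none, and blocks with the same label are dyadic intervals of equal length.

Give each of these blocks an independent uniform complex phase, shared by all its variables, and set the other variables to zero. Then $g_\pi(k)$ is the coefficient of a monomial in the phases. This monomial determines $k_1,k_2,k_3$, and hence determines $k$ within a layer. Parseval's identity gives $\sum_k\|g_\pi(k)\|^2\le C^{d+1}m^2$. Summing over the digit choices and applying Cauchy–Schwarz over $\pi$ proves (18).

For small $c_0$, the right side of (18) is at most $m^{5/2}$. The layer $\sigma=0$ has $\Omega(m^3)$ interior points. So at one such point $k$, the difference $\nabla_{123}G(k)$ and the three differences $\nabla_{ab4}G(k-e_4)$, $a<b\le3$, are all $o(1)$.

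On the layers $\sigma=0$ and $\sigma=1$ we have $\|G\|\le\sqrt{\delta_0}$. Up to errors $O(\sqrt{\delta_0})+o(1)$, the four differences therefore give

$$G(k+e_a+e_b)=G(k-e_4),\qquad G(k+e_1+e_2+e_3)=\sum_{a<b\le3}G(k+e_a+e_b)=3G(k-e_4).$$

The two ends of the last equation have squared norms close to $6$ and $18$. This is a contradiction for small $\delta_0$. ∎

### A.2. Proof of Lemma 8

**Normalization.** We may assume $k\le N^M$. By separation there is $D:\{0,1\}^M\to\mathbb R$ with $\sum|D|=1$, $\sum D\varphi\le-\delta$, and $\sum Dg^2\ge0$ for all $g$ of degree at most $d$.

Restrict to the span of the ranges of the $B_S$. Change basis so that $I$ maximizes the determinant over their convex hull. First-order optimality gives $\operatorname{tr}B_S\le k$. Since $I$ is a convex combination of the $B_S$, we also have $\|V(z)\|^2\le2$.

**Smoothing.** Let $\theta$ be uniform on the torus of dimension $M\times N$, and put $z=\mathbf 1\{\cos\theta>0\}$ entrywise. Let $\phi_1$ and $\phi_0$ be the densities, relative to the uniform measure on the circle, proportional to $e^{\kappa\cos\theta}$ and $e^{-\kappa\cos\theta}$. They are bounded by $\Lambda=e^\kappa$. Put $\phi_{S,s}=\prod_j\phi_{s_j}(\theta_{j,S_j})$.

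For $\kappa=O(\log(M/\delta))$ large enough, $z_S=s$ has probability at least $1-\delta/4$ under $\phi_{S,s}$. Define

$$F=\mathbb E_S\sum_sD(s)\phi_{S,s}B_S,\qquad G=I+\mathbb E_S\sum_s|D(s)|\phi_{S,s}B_S,\qquad H=G^{-1/2}FG^{-1/2}.$$

Then $\|H\|\le1$, $\|G\|\le2k\Lambda^M$, $\mathbb E\,V^\top FV\le-\delta/2$ and $\mathbb E\,V^\top GV\le4$.

Put $\eta=\delta/32$. The variable $V^\top(F+2\eta G)V$ has mean at most $-\delta/4$ and is at least $-2\Lambda^M$. So $H$ has an eigenvalue below $-2\eta$ with probability at least $\delta\Lambda^{-M}/8$.

**A test function.** Let $R=(I-G^{-1}F)^\ell G^{-1}$, and put

$$\Xi=\mathbb E\operatorname{tr}(R^\top GR)=\mathbb E\operatorname{tr}\big(G^{-1}(I-H)^{2\ell}\big)\ge\frac{\delta(1+2\eta)^{2\ell}}{16k\Lambda^{2M}}.$$

Since $G\succeq I$, we have $\mathbb E\|R\|_F^2\le\Xi$. On $[-1,1]$ we have $(x+\eta)(1-x)^{2\ell}\le2(1+\eta)^{2\ell}$. So for a suitable $\ell=O(M\delta^{-1}\log(N\Lambda))$, we get $\Xi\ge1$ and

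$$\mathbb E\operatorname{tr}(R^\top FR)\le-\eta\,\Xi+2k(1+\eta)^{2\ell}\le-\eta\,\Xi/2. \tag{19}$$

**Fourier decay.** Add to each coordinate of $\theta$ an imaginary part of size at most $\varrho=1/(6M\kappa)$. This multiplies each $\phi_{S,s}$ by a number within $1/2$ of one. After conjugation by the real matrix $G(\theta)^{-1/2}$, both $F$ and $G$ change by at most $1/2$ in norm. Hence $R$ is holomorphic on this strip, with $\|R\|\le2\cdot4^\ell$.

Apply Parseval's identity with imaginary parts $\pm\varrho$, and average over the signs. If $|\alpha|$ denotes the number of nonzero entries of a frequency vector $\alpha$, then

$$\sum_\alpha\|\hat R(\alpha)\|_F^2\cosh(2\varrho)^{|\alpha|}\le4k\,16^\ell.$$

Interpolate with $\sum_\alpha\|\hat R(\alpha)\|_F^2\le\Xi$ by Hölder's inequality. For $N\ge(M/\delta)^C$ this gives

$$\sum_\alpha\|\hat R(\alpha)\|_F^2\exp(N^{-1/3}|\alpha|)\le2\Xi. \tag{20}$$

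**Degree reduction.** For $T\subseteq[M]$, let $R_{S,T}$ collect the Fourier terms for which $\{j:\alpha_{j,S_j}\ne0\}=T$. Put

$$W_S=\sum_T(M\Lambda\sqrt N)^{|T|}\,\mathbb E\|R_{S,T}\|_F^2.$$

The average weight of frequency $\alpha$ in $W_S$ is at most $\exp(M\Lambda|\alpha|/\sqrt N)$. So (20) gives $\mathbb E_SW_S\le2\Xi$.

Under the density $\phi_{S,s}$, the mean square of $R_{S,T}$ grows by a factor of at most $\Lambda^{|T|}$. Split $R$ into a low part, with $|T|\le d$, and a high part. Since $\sum_TM^{-|T|}\le3$, Cauchy–Schwarz bounds their mean squares under $\phi_{S,s}$ by $3W_S$ and $3W_SN^{-d/2}$, respectively.

The low part contributes a nonnegative amount to $\mathbb E\operatorname{tr}(R^\top FR)$. To see this, draw two angles for each selected coordinate, one from $\phi_0$ and one from $\phi_1$, and let $s$ choose between them. The low part is then a polynomial of degree at most $d$ in $s$, so the defining property of $D$ applies.

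Bounding the remaining terms with $\|B_S\|\le k$ gives

$$\mathbb E\operatorname{tr}(R^\top FR)\ge-18k\,\Xi\,N^{-d/4}.$$

Comparison with (19) yields $k\ge\eta N^{d/4}/36\ge N^{d/4-1}$. ∎
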